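\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}{b^{\mathrm r}}
\newcommand{\bl}{b^{\ell}}
\newcommand{\bg}{b^{\mathrm g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vr}{v_{\mathrm r}}
\newcommand{\Gg}{\Gamma_{\mathrm g}}
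\newcommand{\wh}{\widehat{w}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\Qu}{\overline{Q}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\parag}[1]{\medskip\noindent\textbf{#1}~~}

\title{Linear MDPs with One-Pass Update:\\ Minimax Regret and Heavy-Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in linear Markov decision processes (MDPs) whose rewards may be heavy-tailed. \citet{wang25} gave a one-pass algorithm for heavy-tailed linear bandits and proposed linear MDPs as a next step. The main obstacle there is that the regression labels are values of a function that keeps changing. The known minimax-optimal algorithms store every transition in order to relabel it, even when rewards are bounded. We give a $Q$-learning algorithm that uses each transition once and then discards it. With dimension $d$, horizon $H$ and $K$ episodes, it keeps $\Ot(d^2H^2)$ numbers. If the reward noise has $(1+\eps)$-th moment at most $\nu^{1+\eps}$, its regret against adaptively chosen initial states is
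$\Ot\big(d\sqrt{H^3K}+\nu H d^{\frac{1+3\eps}{2(1+\eps)}}K^{\frac1{1+\eps}}+d^{9/2}H^6\big)$.
For rewards of bounded variance, the leading term matches the lower bound that holds for algorithms with unlimited memory. The proof rests on a volume inequality for decreasing sequences of nonnegative linear functions.
\end{abstract}

\section{Introduction}

The linear MDP \citep{jin20} is a basic model of reinforcement learning with function approximation. At step $h$ of an episode, the mean reward and the law of the next state are linear in a known feature $\phi(s,a)\in\R^d$:
\begin{equation}\label{eq:model}
r_h(s,a)=\ip{\phi(s,a)}{\theta_h},\qquad P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}.
\end{equation}
For bounded rewards and large $K$, the minimax regret over $K$ episodes of length $H$ is $d\sqrt{H^3K}$ up to logarithms \citep{zhou21,he23,agarwal23}. \citet{lisun24} and \citet{huang23} extended the theory to heavy-tailed reward noise $\eta$, which satisfies only
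\begin{equation}\label{eq:noise}
\E[\eta]=0,\qquad \E[|\eta|^{1+\eps}]\le\nu^{1+\eps}\qquad\text{for some }\eps\in(0,1].
\end{equation}

These algorithms store the whole history and revisit it whenever they replan. For linear bandits this is unnecessary. OFUL \citep{ay11} is a \emph{one-pass} algorithm: it folds each observation into $\mathcal O(d^2)$ numbers and forgets it. \citet{wang25} achieved the same under heavy tails, and suggested using their estimator for the rewards of a linear MDP.

A one-pass reward estimator does not give a one-pass learner, however. The transitions are learned by regressing $V_{h+1}(s')$ on $\phi(s,a)$, where $V_{h+1}$ is the current value estimate, and every change of $V_{h+1}$ changes all past labels. The measure $\mu_h$ has infinitely many parameters, so it cannot be estimated and stored instead. \citet{zw22} avoid storage by rerunning old policies to collect new data. This needs a fixed initial distribution, and their regret is not optimal. So we ask: \emph{can a learner that never revisits a transition attain the minimax regret of linear MDPs?}

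\begin{table}[t]
\centering
\caption{Regret and storage for linear MDPs, omitting logarithms. For Heavy-LSVI-UCB we show the worst case of its leading terms.}
\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{llcl}
\toprule
Algorithm & Regret & Stored transitions & Remark\\
\midrule
LSVI-UCB \citep{jin20} & $d^{3/2}H^2\sqrt K$ & $HK$ & bounded rewards\\
LSVI-UCB++ \citep{he23} & $d\sqrt{H^3K}+d^7H^8$ & $HK$ & bounded rewards\\
Heavy-LSVI-UCB \citep{huang23} & $d\sqrt{H^3K}+\nu HdK^{\frac1{1+\eps}}$ & $HK$ & heavy tails\\
S4Q-learning \citep{zw22} & $d^{3/2}\,\mathrm{poly}(H)\sqrt K$ & none & bounded rewards, i.i.d.\ initial states\\
\midrule
Hvt-Q (Corollary~\ref{cor}, $\eps=1$, $\nu\le\sqrt H$) & $d\sqrt{H^3K}+d^{9/2}H^6$ & none & adaptive initial states\\
Hvt-Q (Corollary~\ref{cor}) & $d\sqrt{H^3K}+\nu Hd^{\frac{1+3\eps}{2(1+\eps)}}K^{\frac1{1+\eps}}+d^{9/2}H^6$ & none & heavy tails, adaptive initial states\\
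\bottomrule
\end{tabular}}
\end{table}

\parag{Our Results.}
The answer is yes. Our algorithm, Hvt-Q, stores no past state, action or reward. It keeps $\Ot(d^2H^2)$ numbers and spends $\Ot(d^2H|\A|)$ time on each step, where $\A$ is the action set. Both costs have the same dependence on $d$ as recursive least squares. Its regret has leading term $\Ot(d\sqrt{H^3K})$ for rewards of bounded variance. To our knowledge, no earlier algorithm with memory polylogarithmic in $K$ attains this rate, even for bounded rewards and a fixed initial state. We also know of no such algorithm with any $\mathrm{poly}(d,H)\sqrt K$ bound for adaptive initial states. For $\eps<1$, the heavy-tailed term is smaller than the worst-case bound of \citet{huang23} by the factor $d^{\frac{1-\eps}{2(1+\eps)}}$. Table~\ref{tab} gives a comparison.

\parag{Key Challenges and Techniques.}
A one-pass learner must either keep stale labels or restart its regression when the labels change. The standard analysis of either choice loses a factor exponential in $H$ (Section~\ref{sec:previous}). We combine the two choices as follows.
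\textit{(i) Few restarts.} The labels come from a frozen, monotone target function. We refresh it at random, with probability proportional to the improvement seen at the current state. In a linear MDP the backups of the targets form a decreasing sequence of nonnegative linear functions. We show that such a sequence has total relative decrease $\Ot(d)$, even if each decrease is measured at a different point. As a result, $\Ot(dH)$ refreshes per step limit the error growth to a factor $1+\mathcal O(1/H)$ per step. This is the main new ingredient.
\textit{(ii) Cheap restarts.} We use the reference--advantage decomposition from tabular $Q$-learning \citep{zhang20,li21}, so that only a small advantage must be relearned after a restart. The stale labels of the reference are treated as corruptions, and part (i) bounds their total size.

\section{Related Work}

\parag{Heavy-Tailed Bandits and MDPs.}
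\citet{bubeck13} showed that under \eqref{eq:noise} the regret of bandits has order $K^{1/(1+\eps)}$. For linear bandits, the bound $\Ot(dK^{1/(1+\eps)})$ is due to \citet{shao18}, and moment-aware versions based on Huber regression are due to \citet{lisun24} and \citet{huang23}. \citet{tajdini25} observed that the lower bound of \citet{shao18} uses a moment that grows with $d$. For a fixed action set and a fixed moment, they improved the factor $d$ to $d^{\frac{1+3\eps}{2(1+\eps)}}$. Our reward term has the same exponent. For bounded rewards, \citet{he23} and \citet{agarwal23} reached the minimax rate of linear MDPs with variance-weighted regression and paired optimistic and pessimistic values, and we use both devices. \citet{zhao26} study sharper variance-aware bounds.

\parag{One-Pass Learning.}
Besides \citet{wang25}, one-pass estimators have been developed for corrupted heavy-tailed bandits \citep{tani26} and for MDPs with a multinomial logit transition model \citep{li24}. In these problems the unknown model has finitely many parameters. In tabular MDPs, $Q$-learning has $\sqrt K$ regret \citep{jin18}, and reference values make it minimax optimal \citep{zhang20}. \citet{li21} freeze the reference once upper and lower value estimates are close, and we adopt their rule. Tabular analyses use the fact that an estimate is a convex combination of old labels, which fails for linear regression. The closest work to ours is \citet{zw22}. They combine streaming second-order updates, target networks \citep{mnih15} and policy replay. We keep the first two and need no replay.

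\section{One-Pass Heavy-Tailed Linear MDPs}

Section~\ref{sec:setup} states the problem. Section~\ref{sec:previous} explains why earlier methods store their data. Section~\ref{sec:alg} gives the algorithm and its guarantees.

\subsection{Problem Setup}\label{sec:setup}

The state space is a measurable space and the action set $\A$ is finite. Episode $k\in[K]$ starts at a state $s_{k,1}$, which may depend on the whole history. At step $h\in[H]$ the learner picks $a_{k,h}$ and observes a reward $R_{k,h}$ and a state $s_{k,h+1}$. Let $x_{k,h}=\phi(s_{k,h},a_{k,h})$. Let $\F_{k,h}$ be generated by everything up to and including $a_{k,h}$, including the learner's random draws, and write $\E_{k,h}=\E[\,\cdot\mid\F_{k,h}]$.

\begin{assumption}[Linear MDP with heavy-tailed rewards]\label{ass}
Given $\F_{k,h}$, the state $s_{k,h+1}$ has law $P_h(\cdot\mid s_{k,h},a_{k,h})$, and the noise $\eta_{k,h}=R_{k,h}-r_h(s_{k,h},a_{k,h})$ satisfies \eqref{eq:noise} with known $\eps$ and $\nu$. Equation \eqref{eq:model} holds with $r_h\in[0,1]$, $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.
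\end{assumption}

Let $\Phi$ be the set of all features. For $x\in\Phi$ we write $r_h(x)=\ip x{\theta_h}$, $P_hf(x)=\ip{x}{\int f\,d\mu_h}$ and $\Var_hf(x)=P_h(f^2)(x)-(P_hf(x))^2$. Note that $0\notin\Phi$, because $P_h1=1$. Let $V_h^\pi$ be the value of a policy $\pi$, and let $V_h^*$ and $Q_h^*$ be the optimal values. The regret and the total variance are
\[
\Reg_K=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}),\qquad
\mathcal V_K=\sum_{k=1}^K\sum_{h=1}^H\Var_hV_{h+1}^*(x_{k,h}),
\]
where $\pi_k$ is the policy of episode $k$. We count memory in real numbers and time in real operations and random draws, and evaluating $\phi$ costs $\mathcal O(d)$. We write $\clip(z;a,b)$ for the point of $[a,b]$ closest to $z$. For a confidence level $\delta\in(0,1)$, the symbols $\Ot$ and $\lesssim$ hide absolute constants and fixed powers of
\[
\iota=2\log(6dHK|\A|/\delta).
\]

\subsection{Reviewing Previous Efforts}\label{sec:previous}

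Least-squares value iteration and its optimal variants estimate the backup of the current value function $V^k_{h+1}$ by
\begin{equation}\label{eq:lsvi}
\operatorname*{arg\,min}_w\ \lambda\|w\|_2^2+\sum_{i<k}\sigma_{i,h}^{-2}\big(\ip{x_{i,h}}{w}-V_{h+1}^k(s_{i,h+1})\big)^2 .
\end{equation}

\parag{Efficiency Concern.}
Problem \eqref{eq:lsvi} evaluates the newest function at all old states, so it needs storage linear in $k$. There are two natural ways to avoid this. The first is to keep the old label $V^i_{h+1}(s_{i,h+1})$. The label bias is then not a single linear function, and least squares can magnify such a bias by $\sqrt d$. Over $H$ steps the bound grows like $d^{H/2}$. The second is to restart the regression of step $h$ whenever $V_{h+1}$ changes. With the usual determinant-doubling rule, each restart can cause about $d\log K$ changes of $V_h$, and the bound on the number of restarts grows like $(d\log K)^H$.

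\subsection{Hvt-Q: One-Pass $Q$-Learning with Monotone Targets}\label{sec:alg}

We use the following parameters. The constants are not optimized.
\begin{equation}\label{eq:par}
\begin{gathered}
\beta=10\sqrt d\,\iota,\qquad N=24dH\iota,\qquad J=5N\iota,\qquad
\tau=\max\big\{1,\nu(K/d)^{\frac1{1+\eps}}\big\},\qquad \vr=\frac{2d\tau^2}{K},\\
Y=10^4\beta^2d\iota H^2(\vr+H^2J),\qquad \xi=\frac{\sqrt Y}{(dHK)^{1/4}},\qquad \Gg=H+\frac{Y}{\sqrt d\,\xi}.
\end{gathered}
\end{equation}
For each $h\in\{2,\dots,H\}$ the algorithm maintains three \emph{target} functions on states: an upper value $U_h$, a lower value $L_h$ and a reference $W_h$. Initially $(U_h,L_h,W_h)=(H,0,H)$. All three are zero for $h=H+1$. The \emph{gap} is $G_h=U_h-L_h$. A superscript $k$ denotes the value at the start of episode $k$.

\parag{Regressions.}
Every estimate comes from one recursion with a parameter $\Gamma$. It starts at $\Sigma=\Gamma^{-2}I$ and $w=0$. Given a feature $x$, a variance proxy $v\ge0$ and a label $y$, it sets, in this order,
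\begin{equation}\label{eq:rls}
\sigma^2=\max\{v,\ \Gamma\|x\|_{\Sigma^{-1}}\},\qquad
\Sigma\leftarrow\Sigma+\frac{xx^\top}{\sigma^2},\qquad
w\leftarrow w+\Sigma^{-1}x\,\frac{y-\ip xw}{\sigma^2}.
\end{equation}
This is recursive weighted least squares, or equivalently a mirror descent step in the local norm. The second term in $\sigma^2$ is the uncertainty weight of \citet{he22} and \citet{zhou22}. Step $h$ runs three such regressions on its transitions $(x,R,s')$. Here $U,L,W$ are the targets of step $h+1$.
\begin{itemize}
\item The \emph{reward regression} $(\Sigma^{\mathrm r},\thh)$ has $\Gamma=3$ and $v=\vr$. Its label is $\clip(R;-\tau',1+\tau')$, where $\tau'=\min\{\tau,\ \sigma^2/(3\|x\|_{(\Sigma^{\mathrm r})^{-1}})\}$. As in adaptive Huber regression \citep{lisun24,huang23,wang25}, influential samples get a lower threshold.
\item The \emph{local regression} $(\Sigma^\ell,\wh[f])$ has $\Gamma=v=1$. It keeps one vector $\wh[f]$, with label $f(s')$, for each $f\in\{U,L,W,W^2\}$. It restarts whenever the targets are refreshed. We put $\wh[W-U]=\wh[W]-\wh[U]$.
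\item The \emph{global regression} $(\Sigma^{\mathrm g},\wh)$ has $\Gamma=\Gg$ and label $W(s')$. It never restarts. Its variance proxy is
\begin{equation}\label{eq:v}
v=\big[\ip{x}{\wh[W^2]}-\clip(\ip{x}{\wh[W]};0,H)^2+3H^2\bl(x)\big]_+ .
\end{equation}
\end{itemize}
The \emph{widths} $\bb=(\br,\bl,\bg)$ are the functions $\beta\|x\|_{\Sigma^{-1}}$ for $\Sigma=\Sigma^{\mathrm r},\Sigma^\ell,\Sigma^{\mathrm g}$. All values $v,\sigma,\tau'$ are computed before any of the three updates.

\parag{UCB Construction.}
For a triple of width functions $\bb$, define
\begin{equation}\label{eq:Q}
\begin{aligned}
\Qu_h(x;\bb)&=\ip x\thh+\br(x)+\min\Big\{\ip x{\wh[U]}+H\bl(x),\ \ip x{\wh-\wh[W-U]}+\bg(x)+\xi\bl(x)\Big\},\\
\Ql_h(x;\bb)&=\ip x\thh-\br(x)+\ip x{\wh[L]}-H\bl(x).
\end{aligned}
\end{equation}
The policy $\pi_k$ is greedy for $\Qu_h^k(\phi(s,a);2\bb_h^k)$, with ties broken in a fixed order.

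\parag{Snapshots.}
At the start of each episode, every step $h\ge2$ compresses its widths by random projection \citep{jl84}. For each of its three matrices, with Cholesky factorization $\Sigma=CC^\top$, it draws a fresh standard Gaussian matrix $\Omega\in\R^{m\times d}$, where $m=\lceil11\iota\rceil$. The sketched width is $\widetilde b(x)=\beta\sqrt{2/m}\,\|\Omega C^{-1}x\|_2$. A \emph{snapshot} consists of the three matrices $\Omega C^{-1}$ and the vectors in \eqref{eq:Q}. It defines \emph{candidate} targets
\begin{equation}\label{eq:cand}
\begin{aligned}
U_h^+(s)&=\clip\big(\max_a\Qu_h(\phi(s,a);\widetilde\bb);\ L_h(s),U_h(s)\big),\\
L_h^+(s)&=\clip\big(\max_a\Ql_h(\phi(s,a);\widetilde\bb);\ L_h(s),U_h^+(s)\big),
\end{aligned}
\qquad
W_h^+(s)=\begin{cases}W_h(s)&\text{if }G_h(s)\le\xi,\\ U_h^+(s)&\text{otherwise,}\end{cases}
\end{equation}
and $G_h^+=U_h^+-L_h^+$. To \emph{refresh} step $h$ is to replace its targets by the candidates. This is implemented by appending the snapshot to a list. The targets are evaluated at a state by applying \eqref{eq:cand} along the list.

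\parag{Refresh Rule.}
On reaching a state $s$ at step $h\ge2$, the algorithm measures two improvements:
\begin{equation}\label{eq:Delta}
\Delta^{(1)}=U_h(s)-U_h^+(s)\in[0,H],\qquad \Delta^{(2)}=G_h(s)^2-G_h^+(s)^2\in[0,H^2].
\end{equation}
It refreshes with probability $\max_{j}\Delta^{(j)}/D_h^{(j)}$. The counter $D_h^{(j)}$ equals $H^j$ plus $1/N$ times the sum of all earlier values of $\Delta^{(j)}$ at step $h$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Hvt-Q}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K$, $\delta$, $\eps$, $\nu$, and the parameters \eqref{eq:par}
\STATE Start all regressions, let all snapshot lists be empty, and set $D_h^{(j)}=H^j$
\FOR{$k=1,\dots,K$}
\STATE Form a snapshot for each $h=2,\dots,H$, and observe $s_{k,1}$
\FOR{$h=1,\dots,H$}
\STATE Play $a_{k,h}=\arg\max_a\Qu_h(\phi(s_{k,h},a);2\bb_h)$, and observe $R_{k,h}$ and $s'=s_{k,h+1}$
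\STATE Evaluate $U_{h+1},L_{h+1},W_{h+1}$ at $s'$, and update the regressions of step $h$ by \eqref{eq:rls}
\IF{$h<H$}
\STATE Compute $\Delta^{(1)},\Delta^{(2)}$ for step $h+1$ at $s'$ by \eqref{eq:Delta}
\STATE With probability $\max_j\Delta^{(j)}/D_{h+1}^{(j)}$, refresh step $h+1$ and restart the local regression of step $h$
\STATE Add $\Delta^{(j)}/N$ to $D_{h+1}^{(j)}$ for $j=1,2$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\parag{Computational Efficiency.}
With rank-one Cholesky updates, \eqref{eq:rls} takes $\mathcal O(d^2)$ time. A snapshot takes $\mathcal O(d^2\iota)$ time to form and occupies $\mathcal O(d\iota)$ numbers. Lemma~\ref{lem:lag} below shows that each list holds fewer than $J=\mathcal O(dH\iota^2)$ snapshots with high probability. The memory is then $\mathcal O(d^2H^2\iota^3)$. The time per step is dominated by one scan of a list and is $\mathcal O(d^2H|\A|\iota^3)$. Both bounds hold surely if the algorithm refuses to let a list grow beyond $J$, and this does not affect the results below.

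\parag{Statistical Efficiency.}
We analyze an \emph{idealized version} in which each sketched width $\widetilde b(x)$ is replaced by $\clip(\widetilde b(x);b(x),2b(x))$, where $b$ is the exact width at the time of the snapshot. Appendix~\ref{app:event} constructs an event $\Ev$ of probability at least $1-\delta$ on which all our concentration bounds hold and the two versions produce the same trajectories and policies. Lemmas~\ref{lem:est}, \ref{lem:lag} and \ref{lem:gap} refer to the idealized version.

\begin{lemma}[Estimation error]\label{lem:est}
On $\Ev$, the following hold at the start of every episode, for every $h\in[H]$ and $x\in\Phi$. Here $U,L,W$ are the current targets of step $h+1$.
\begin{enumerate}
\item[(i)] $|\ip x\thh-r_h(x)|\le\br(x)$.
\item[(ii)] $|\ip x{\wh[f]}-P_hf(x)|\le B_f\,\bl(x)$ for $f=U,\,L,\,W,\,W^2,\,W-U$, with $B_f=H,\,H,\,H,\,H^2,\,\xi$ respectively.
\item[(iii)] $|\ip x\wh-P_hW(x)|\le\bg(x)$.
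\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:est}. Each label comes from a function fixed before the transition is drawn. Hence no covering argument over value functions is needed, and the radius $\beta$ is $\Ot(\sqrt d)$.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, Hvt-Q keeps $\Ot(d^2H^2)$ numbers, spends $\Ot(d^2H^2|\A|)$ time on each episode, and satisfies
\[
\Reg_K\le\Ot\Big(d\sqrt{H\mathcal V_K}+\nu H d^{\frac{1+3\eps}{2(1+\eps)}}K^{\frac1{1+\eps}}+d^{11/4}H^{15/4}K^{1/4}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The algorithm does not need to know $\mathcal V_K$. Bounding $\mathcal V_K$ gives the worst-case guarantee.

\begin{corollary}\label{cor}
On the same event,
\[
\Reg_K\le\Ot\Big(d\sqrt{H^3K}+\nu H d^{\frac{1+3\eps}{2(1+\eps)}}K^{\frac1{1+\eps}}+d^{9/2}H^6\Big).
\]
In particular, $\Reg_K\le\Ot(d\sqrt{H^3K})$ if $\eps=1$, $\nu\le\sqrt H$ and $K\ge d^7H^9$.
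\end{corollary}

The proof is in Appendix~\ref{app:cor}. The last case includes rewards in $[0,1]$. Up to logarithms it matches the $\Omega(d\sqrt{H^3K})$ lower bound of \citet{zhou21}, which places no limit on memory or time.

\section{Analysis Sketch}

Section~\ref{sec:case} explains why few refreshes suffice, using only the local regression. Section~\ref{sec:sharp} explains how the reference gives the optimal rate and how heavy tails enter. Lemma~\ref{lem:vol} is proved here in full, and the other proofs are in the appendices.

\subsection{Case study without the reference}\label{sec:case}

A refresh may improve the backup $P_hU_{h+1}$ at one feature and hardly change it at most others. The next lemma shows that this cannot happen often.

\begin{lemma}[Decreasing linear functions]\label{lem:vol}
Let $\Phi\subset\R^d$ be bounded. Let $g_1,\dots,g_{n+1}$ be linear functions with $B\ge g_1\ge\dots\ge g_{n+1}\ge0$ on $\Phi$. Then for all $z_1,\dots,z_n\in\Phi$ and $\gamma>0$,
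\[
\sum_{i=1}^n\log\frac{g_i(z_i)+2\gamma}{g_{i+1}(z_i)+2\gamma}\le d\log\Big(1+\frac B\gamma\Big).
\]
\end{lemma}

\begin{proof}
By passing to the span of $\Phi$, we may assume that $\Phi$ spans $\R^d$. Define
\[
\mathcal K_i=\{w:\ -\gamma\le\ip xw\le g_i(x)+\gamma\ \text{ for all }x\in\Phi\},
\]
and let $\mathcal K$ be the same set with $g_i$ replaced by $0$. These sets are convex and compact, have nonempty interior, and satisfy $\mathcal K\subseteq\mathcal K_i\subseteq(1+B/\gamma)\mathcal K$.

Write $g_i-g_{i+1}=\ip\cdot u$. This function is nonnegative on $\Phi$, so $\mathcal K_{i+1}+[0,1]u\subseteq\mathcal K_i$. Suppose that $\ip{z_i}u>0$, and put $t=(g_{i+1}(z_i)+2\gamma)/\ip{z_i}u$. By the constraint at $z_i$, every line parallel to $u$ meets $\mathcal K_{i+1}$ in a segment of length at most $t\|u\|_2$. Adding $[0,1]u$ lengthens each nonempty segment by $\|u\|_2$. Fubini's theorem gives
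\[
\frac{\mathrm{vol}(\mathcal K_i)}{\mathrm{vol}(\mathcal K_{i+1})}\ge1+\frac1t=\frac{g_i(z_i)+2\gamma}{g_{i+1}(z_i)+2\gamma}.
\]
If $\ip{z_i}u=0$, the last ratio is $1$ and the volume ratio is still at least as large. Multiply over $i$ and use $\mathrm{vol}(\mathcal K_1)/\mathrm{vol}(\mathcal K_{n+1})\le(1+B/\gamma)^d$.
\end{proof}

\citet{zhang24} use a dimension argument of a similar flavor to bound the variation of optimal values along the horizon. Lemma~\ref{lem:vol} controls \emph{relative} changes, which is what the next lemma requires.

\begin{lemma}[Lag of the targets]\label{lem:lag}
On $\Ev$, each step is refreshed at most $J-1$ times. Moreover, fix $h<H$ and $j\in\{1,2\}$, and let
\[
(f^k,f^{k,+})=\begin{cases}\big(U^k_{h+1}-V^*_{h+1},\ U^{k,+}_{h+1}-V^*_{h+1}\big)&\text{if }j=1,\\[2pt]
\big((G^k_{h+1})^2,\ (G^{k,+}_{h+1})^2\big)&\text{if }j=2.\end{cases}
\]
On $\Ev$, if $f^{k,+}\ge0$ for all $k$, then
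\[
\sum_{k=1}^KP_h(f^k-f^{k,+})(x_{k,h})\le\frac1{2H}\sum_{k=1}^KP_hf^k(x_{k,h})+7d\iota H^{j+1}.
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Let $\alpha_k$ and $m_k$ be the summands on the left and on the right. A refresh occurs with probability at least $\alpha_k/D_k$, where $D_k$ is the counter. When it occurs, the backup at $x_{k,h}$ drops by the fraction $\alpha_k/m_k$. Up to a small shift of $m_k$, Lemma~\ref{lem:vol} therefore gives $\sum_k\alpha_k^2/(D_km_k)\lesssim d$. The claim follows from the Cauchy--Schwarz inequality and $D_k\lesssim H^j+\sum_i\alpha_i/N$.
\end{proof}

\parag{Error propagation.}
By Lemma~\ref{lem:lag}, the cumulative error of the frozen target is at most $1+1/H$ times that of the candidate, plus a lower-order term. The error of the candidate is at most the error of the next target plus a bonus. These factors multiply to a constant over $H$ steps, so the regret is bounded by the sum of the bonuses. The local regression runs through at most $J$ phases, which gives $\sum_k\bl(x_{k,h})\lesssim\sqrt{d^3HK}$. The first branch of \eqref{eq:Q} alone thus gives a transition cost of $\Ot(d^{3/2}H^{5/2}\sqrt K)$.

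\subsection{Analysis for the optimal rate and heavy-tailed noise}\label{sec:sharp}

\parag{Advantage term analysis.}
The second branch of \eqref{eq:Q} writes $U=W-(W-U)$. Since $0\le W-U\le\xi$, the local width is multiplied by $\xi$ instead of $H$.

\parag{Reference term analysis.}
The global regression is weighted by variance and never restarts, so it contributes $\Ot(d\sqrt{H\mathcal V_K})$. Its labels are stale, but the reference is frozen at every state whose gap is at most $\xi$. Hence the label of episode $i$ is off by at most $(G^i)^2/\xi$. The next lemma bounds the sum of these errors.

\begin{lemma}[Squared gaps]\label{lem:gap}
On $\Ev$, for every $h\in[H]$ we have $Y_h:=\sum_{k=1}^KP_h\big((G_{h+1}^k)^2\big)(x_{k,h})\le Y$.
\end{lemma}

Its proof uses only the first branch of \eqref{eq:Q}. This matters, because it prevents the cost of stale labels at one step from feeding into the step before. That cost is $\Ot(dY/\xi)$ per step, and the choice of $\xi$ balances it against the advantage term.

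\parag{Reward term analysis.}
The clipped reward has variance at most $\vr$, and its bias adds only $\Ot(\sqrt d)$ to the confidence radius. The reward widths of one step sum to $\Ot(d\sqrt{K\vr})=\Ot(d^{3/2}\tau)$. Their squares sum to $\Ot(d^2(\vr+1))$, which is what Lemma~\ref{lem:gap} needs.

\section{Discussion}

\subsection{Target Networks without Replay}
$Q$-learning with function approximation is usually stabilized by a target network together with a replay buffer \citep{mnih15}. Theorem~\ref{thm} shows that in linear MDPs the buffer is not needed for the optimal worst-case rate, and neither is the policy replay of \citet{zw22}. Our proof uses two properties of the target instead: it moves monotonically, and it is refreshed in proportion to the observed improvement.

\subsection{Beyond Linear MDPs}
Lemma~\ref{lem:vol} applies because the backup is both linear in the features and order preserving. Our targets are minima of many optimistic functions, so we need linear backups for nonlinear functions. The argument therefore does not directly cover weaker assumptions such as linear Bellman completeness.

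\section{Conclusion}

We gave a one-pass algorithm for linear MDPs with memory $\Ot(d^2H^2)$. It attains the minimax regret for rewards of bounded variance, and it improves the dimension dependence of \citet{huang23} under heavier tails. The main tool is a volume inequality that limits how often a monotone target must be refreshed.

Several limitations remain. For $\eps<1$ we do not prove that the exponent of $d$ is optimal, and we assume that $\eps$ and a uniform bound $\nu$ are known. The $K^{1/4}$ term of Theorem~\ref{thm} persists when $\mathcal V_K=0$; see \citet{zhao26} on such terms. We do not know whether the factor $H^2$ in the memory can be reduced to $H$. The work is theoretical, and we report no experiments.

\appendix

\section{Properties of the Targets}

Throughout the appendices we work with the idealized version, so $\bb\le\widetilde\bb\le2\bb$. The targets, candidates and policy of episode $k$ are $\F_{k,1}$-measurable. The regressions of step $h$ do not change in episode $k$ before $a_{k,h}$ is chosen, so $a_{k,h}$ is the action of $\pi_k$. We write $\br_{k,h},\bl_{k,h},\bg_{k,h}$ for the widths of step $h$ at the start of episode $k$, evaluated at $x_{k,h}$.

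\begin{property}\label{prop}
The following hold surely, at every state, for $2\le h\le H$ and $i\le k$. Items 1 and 2 hold trivially for $h=H+1$.
\begin{enumerate}
\item $0\le L_h^i\le L_h^k\le U_h^k\le U_h^i\le H$.
\item $0\le W_h^k\le H$, \ $0\le W_h^k-U_h^k\le\xi$, \ and \ $0\le W_h^i-W_h^k\le(G_h^i)^2/\xi$.
\item $G_h^{k,+}(s_{k,h})\le\big[\Qu^k_h(x_{k,h};2\bb^k_h)-\Ql^k_h(x_{k,h};2\bb^k_h)\big]_+$.
\end{enumerate}
\end{property}

\begin{proof}
We drop the index $h$. Item 1 follows from $L\le L^+\le U^+\le U$.

For item 2, fix a state, and let $n$ be the first episode with $G^n\le\xi$ there ($n=\infty$ if there is none). Since $G$ is nonincreasing, $W^k=U^{\min\{k,n\}}$. So $W^k=U^k$ for $k\le n$, and $0\le W^k-U^k\le U^n-L^n\le\xi$ for $k>n$. If $i\ge n$, then $W^i=W^k$. If $i<n$, then $G^i>\xi$, and $0\le W^i-W^k\le U^i-L^i\le(G^i)^2/\xi$.

For item 3, let $\overline q$ and $\underline q$ be the two maxima in \eqref{eq:cand} at $s_{k,h}$. The values $U^+$ and $L^+$ are the clips of $\overline q$ and $\underline q$ to the same interval $[L,U^+]$. Hence $G^+\le[\overline q-\underline q]_+$. The function $\Qu$ increases with the widths and $\Ql$ decreases with them. Since $a_{k,h}$ is greedy, $\overline q\le\Qu(x_{k,h};2\bb)$. Also $\underline q\ge\Ql(x_{k,h};2\bb)$.
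\end{proof}

\section{Estimation Error Analysis}\label{app:est}

We first construct $\Ev$. We then prove Lemma~\ref{lem:est}(i) and (ii), Lemma~\ref{lem:lag}, Lemma~\ref{lem:gap} and Lemma~\ref{lem:est}(iii), in this order. Each proof uses only the earlier ones, Lemma~\ref{lem:vol}, Property~\ref{prop} and the general lemmas of Appendix~\ref{app:tech}.

\subsection{The Good Event}\label{app:event}

For a run of \eqref{eq:rls}, let $\Sigma_i$ and $w_i$ be the values before the $i$th input $(x_i,v_i,y_i)$. Put $g_i=\|x_i\|_{\Sigma_i^{-1}}$ and $\omega_i=g_i/\sigma_i$. Call $(\zeta_i)$ \emph{admissible} if it is a martingale difference sequence with conditional variances at most $1$ and $|\zeta_i|\omega_i\le1$. Fix $h$, and abbreviate $x_i=x_{i,h}$, $s_i'=s_{i,h+1}$ and $\E_i=\E_{i,h}$. The following sequences are admissible.
\begin{itemize}
\item \emph{Reward regression:} $\zeta_i=(y_i-\E_iy_i)/\sigma_i$. The threshold $\tau_i'$ is at least $1$, because $\sigma_i^2\ge3g_i$. So $|y_i-\E_iy_i|\le3\tau_i'\le\sigma_i^2/g_i$. Also $|y_i-r_h(x_i)|\le\min\{|\eta_{i,h}|,2\tau\}$ and $\nu^{1+\eps}\le d\tau^{1+\eps}/K$. The conditional variance of $y_i$ is thus at most $\nu^{1+\eps}(2\tau)^{1-\eps}\le\vr\le\sigma_i^2$.
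\item \emph{Local regression:} $\zeta_i=(f(s_i')-P_hf(x_i))/B_f$ for $i\ge i_0$. Here $i_0\in[K]$ is fixed, $f$ is one of the five functions in Lemma~\ref{lem:est}(ii) as of episode $i_0$, and we consider the recursion started at $i_0$ and never restarted. By Property~\ref{prop}, $f$ takes values in $[0,B_f]$, so $|\zeta_i|\le1$.
\item \emph{Global regression:} $\zeta_i=\mathbf 1\{\Var_hW^i_{h+1}(x_i)\le v_i\}\,(y_i-\E_iy_i)/\sigma_i$. Here $|\zeta_i|\omega_i\le Hg_i/\sigma_i^2\le H/\Gg\le1$.
\end{itemize}

For $h<H$, let $I_k$ indicate a refresh of step $h+1$ in episode $k$, and let $p_k$ be the probability used for it. For $j\in\{1,2\}$, take $f^k,f^{k,+}$ from Lemma~\ref{lem:lag}. Let $\Delta_k=(f^k-f^{k,+})(s_k')$ be the observed improvement and $D_k$ the counter before it is increased. Define the $\F_{k,h}$-measurable quantities
\begin{equation}\label{eq:rho}
\alpha_k=\E_k\Delta_k,\qquad m_k=P_hf^k(x_k),\qquad \rho_k=\min\Big\{1,\ \frac{\alpha_k}{[m_k]_++2H^j/K}\Big\}.
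\end{equation}

Let $\Ev$ be the event that (E1) holds for all $h$, that (E2)--(E5) hold for all $h<H$, and that (E6) holds.
\begin{enumerate}
\item[(E1)] $\|\sum_{i<k}x_i\zeta_i/\sigma_i\|_{\Sigma_k^{-1}}\le7\sqrt d\,\iota$ for all $k$ and each of the $5K+2$ sequences above.
\item[(E2)] $\sum_kI_k\le2\sum_kp_k+\iota$.
\item[(E3)] For $j=1,2$: \ $\sum_k\rho_k\E_kI_k\le2\sum_k\rho_kI_k+2\iota$ \ and \ $\sum_k\Delta_k\le2\sum_k\alpha_k+H^j\iota$.
\item[(E4)] $\sum_kP_h\psi^k(x_k)\le(1+\frac1H)\sum_k\psi^k(s_k')+2BH\iota$ in two cases: $\psi^k=(G_{h+1}^{k,+})^2$ with $B=H^2$, and $\psi^k=[U_{h+1}^{k,+}-V_{h+1}^{\pi_k}]_+$ with $B=H$.
\item[(E5)] For all $i\le k$ and $a\in\A$, the three sketches of step $h+1$ drawn in episode $i$ satisfy $b\le\widetilde b\le2b$ at $\phi(s_k',a)$ without clipping.
\item[(E6)] $\mathcal V_K\le4H^2K+H^3\iota$.
\end{enumerate}

For each $h$, Lemma~\ref{lem:bern} shows that (E1) fails with probability at most $(10K+4)e^{-\iota}$. Lemma~\ref{lem:mult} shows that (E2)--(E4) fail with total probability at most $7e^{-\iota}$.

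\parag{Probability of (E5).}
The visited states may depend on earlier sketches, so we compare their laws with a fixed measure. Choose a basis $z_1,\dots,z_{d'}\in\Phi$ of the span of $\Phi$ whose absolute determinant is at least half the supremum. This is an approximate barycentric spanner \citep{ak08}: by Cramer's rule, every $x\in\Phi$ has coefficients in $[-2,2]$ in this basis. Hence every next-state law of step $h$ is dominated by the measure $\lambda_h=2\sum_l\ip{z_l}{\mu_h(\cdot)}$, whose mass is at most $2d$.

For a fixed $x\in\Phi$, the unclipped ratio $\widetilde b(x)^2/b(x)^2$ has law $2\chi_m^2/m$ given the past. The Chernoff bound gives
\[
\Pr\big(\chi_m^2/m\notin[\tfrac12,2]\big)\le e^{-\frac m2(\log2-\frac12)}+e^{-\frac m2(1-\log2)}\le2e^{-\iota}.
\]
Let $S_i$ be the set of states at which one of the three sketches of episode $i$ fails for some action. By Fubini's theorem, $\E\lambda_h(S_i)\le12d|\A|e^{-\iota}$. For $k\ge i$, the set $S_i$ is determined by $\F_{k,h}$, so $\Pr(s_k'\in S_i)\le\E\lambda_h(S_i)$. Thus (E5) fails with probability at most $12d|\A|K^2e^{-\iota}$ for each $h$.

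\parag{Probability of (E6).}
Let $X_k=\sum_h\Var_hV_{h+1}^*(x_{k,h})\in[0,H^3]$. We have $0\le P_hV^*_{h+1}(x_{k,h})\le V_h^*(s_{k,h})\le H$ and $V^*_{H+1}=0$. Therefore
\[
\E_{k,1}X_k\le\sum_h\E_{k,1}\Big[V_h^*(s_{k,h})^2-\big(P_hV_{h+1}^*(x_{k,h})\big)^2\Big]
\le2H\sum_h\E_{k,1}\Big[V_h^*(s_{k,h})-P_hV_{h+1}^*(x_{k,h})\Big]\le2H^2,
\]
where the last sum telescopes. By Lemma~\ref{lem:mult}, (E6) fails with probability at most $e^{-\iota}$.

\medskip
In total, $\Pr(\Ev^c)\le34d|\A|HK^2e^{-\iota}\le\delta$. Now run Hvt-Q and its idealized version on the same random inputs. Both evaluate the sketches of step $h+1$ only at the features $\phi(s_{k,h+1},a)$. By (E5) and induction over time, on $\Ev$ they compute the same numbers. So they have the same trajectories, refresh times, regressions and policies.

\subsection{Proof of Lemma~\ref{lem:est}(i) and (ii)}

By induction, \eqref{eq:rls} gives $\Sigma_kw_k=\sum_{i<k}x_iy_i/\sigma_i^2$. Hence, for every vector $w$,
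\begin{equation}\label{eq:decomp}
\|w_k-w\|_{\Sigma_k}\le
\Big\|\sum_{i<k}\frac{x_i(y_i-\E_iy_i)}{\sigma_i^2}\Big\|_{\Sigma_k^{-1}}
+\Big\|\sum_{i<k}\frac{x_ic_i}{\sigma_i^2}\Big\|_{\Sigma_k^{-1}}
+\frac{\|w\|_2}{\Gamma},\qquad c_i=\E_iy_i-\ip{x_i}w .
\end{equation}
This holds pathwise, so $w$ may be random. Also $|\ip x{w_k-w}|\le\|x\|_{\Sigma_k^{-1}}\|w_k-w\|_{\Sigma_k}$.

For (i), take $w=\theta_h$. Clipping changes the reward by at most $[|\eta_{i,h}|-\tau_i']_+\le|\eta_{i,h}|^{1+\eps}(\tau_i')^{-\eps}$. Since $\tau_i'\le\tau$,
\[
|c_i|\le\frac{d\tau}K\Big(\frac\tau{\tau_i'}\Big)^\eps\le\frac{\vr}{2\tau_i'},\qquad\text{so}\qquad
\frac{|c_i|}{\sigma_i}\le\max\Big\{\frac{\vr}{2\tau\sigma_i},\ \frac{3\vr g_i}{2\sigma_i^3}\Big\}\le\max\Big\{\sqrt{\frac d{2K}},\ \frac32\omega_i\Big\}.
\]
By Lemma~\ref{lem:pot}, $\sum_ic_i^2/\sigma_i^2\le5d\iota$. Because $\Sigma_k\succeq\sum_{i<k}x_ix_i^\top/\sigma_i^2$, the second term of \eqref{eq:decomp} is at most $(\sum_ic_i^2/\sigma_i^2)^{1/2}$. With (E1), the right side of \eqref{eq:decomp} is at most $7\sqrt d\,\iota+\sqrt{5d\iota}+\sqrt d/3\le\beta$.

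For (ii), let $i_0$ be the first episode after the latest restart, or $i_0=1$ if there has been none. The targets have not changed since $i_0$. Take $w=\int f\,d\mu_h$, so that $c_i=0$. By (E1), the right side of \eqref{eq:decomp} is at most $B_f(7\sqrt d\,\iota+\sqrt d)\le B_f\beta$. This also covers $f=W-U$, because the recursion is linear in the labels. \qed

\subsection{Proof of Lemma~\ref{lem:lag}}

Fix $h<H$ and $j$, put $B=H^j$, and use the notation \eqref{eq:rho}.

\parag{Number of refreshes.}
We have $D_{k+1}/D_k=1+\Delta_k/(ND_k)$ and $\Delta_k\le B\le D_k$. Since $z\le2\log(1+z)$ on $[0,1]$,
\[
\sum_k\frac{\Delta_k}{D_k}\le2N\log\frac{D_{K+1}}{D_1}\le2N\log(1+K)\le N\iota .
\]
Summing over $j$ gives $\sum_kp_k\le2N\iota$. By (E2), there are at most $4N\iota+\iota\le J-1$ refreshes.

\parag{Lag.}
We have $f^{k+1}=f^{k,+}$ if $I_k=1$, and $f^{k+1}=f^k$ otherwise. Under the hypothesis, $B\ge f^1\ge\dots\ge f^{K+1}\ge0$ and $0\le\alpha_k\le m_k$. The functions $P_hf^k$ are linear. They satisfy the same chain of inequalities on $\Phi$, because $P_h$ is a probability kernel. Moreover $P_hf^{k+1}(x_k)=m_k-I_k\alpha_k$ and $\rho_k=\alpha_k/(m_k+2B/K)$. Lemma~\ref{lem:vol} with $z_k=x_k$ and $\gamma=B/K$ gives
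\[
\sum_kI_k\rho_k\le\sum_k\log\frac1{1-I_k\rho_k}\le d\log(1+K)\le\frac{d\iota}2 .
\]
The refresh rule ensures $\E_kI_k\ge\alpha_k/D_k$. So (E3) implies
\[
\sum_k\frac{\alpha_k^2}{D_k(m_k+2B/K)}\le3d\iota .
\]
Let $A=\sum_k\alpha_k$ and $M=\sum_km_k+2B$. By (E3), $D_k\le B+(2A+B\iota)/N\le2(B+A/N)$ for all $k$. The Cauchy--Schwarz inequality now gives $A^2\le6d\iota(B+A/N)M$. Solving this inequality and using $N=24dH\iota$,
\[
A\le\frac{6d\iota M}N+\sqrt{6d\iota BM}\le\frac M{4H}+\frac M{4H}+6d\iota BH\le\frac1{2H}\sum_km_k+7d\iota BH .
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Apply Lemma~\ref{lem:pot} to the reward regression, and to each of the at most $J$ phases of the local regression. For every $h$ this gives
\begin{equation}\label{eq:sq}
\sum_k(\br_{k,h})^2\le2\beta^2d\iota(\vr+9),\qquad\sum_k(\bl_{k,h})^2\le2\beta^2d\iota J .
\end{equation}
Let $2\le h\le H$. By Property~\ref{prop}(3), the first branch of \eqref{eq:Q} and Lemma~\ref{lem:est}(ii),
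\[
G_h^{k,+}(s_{k,h})\le P_hG_{h+1}^k(x_{k,h})+4\br_{k,h}+6H\bl_{k,h}.
\]
Square this using $(a+b)^2\le(1+\frac1H)a^2+2Hb^2$, apply Jensen's inequality, and sum over $k$. By \eqref{eq:sq},
\begin{equation}\label{eq:g1}
\sum_kG_h^{k,+}(s_{k,h})^2\le\Big(1+\frac1H\Big)Y_h+\beta^2d\iota H\big(128(\vr+9)+288H^2J\big).
\end{equation}
Now let $h<H$. The hypothesis of Lemma~\ref{lem:lag} always holds for $j=2$. That lemma, the inequality $(1-\frac1{2H})^{-1}\le1+\frac1H$ and (E4) give
\begin{equation}\label{eq:g2}
\begin{aligned}
Y_h&\le\Big(1+\frac1H\Big)\Big[\sum_kP_h\big((G_{h+1}^{k,+})^2\big)(x_{k,h})+7d\iota H^3\Big]\\
&\le\Big(1+\frac1H\Big)^2\Big[\sum_kG_{h+1}^{k,+}(s_{k,h+1})^2+9d\iota H^3\Big].
\end{aligned}
\end{equation}
Since $J\ge120$ and $\beta\ge10$, inequalities \eqref{eq:g1} and \eqref{eq:g2} yield
\[
Y_h\le\Big(1+\frac1H\Big)^3\big[Y_{h+1}+300\beta^2d\iota H(\vr+H^2J)\big].
\]
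As $Y_H=0$, we conclude that $Y_h\le300e^3\beta^2d\iota H^2(\vr+H^2J)\le Y$. \qed

\subsection{Proof of Lemma~\ref{lem:est}(iii)}

Let $v_{i,h}$ be the proxy \eqref{eq:v} in episode $i$. By part (ii), the first term of \eqref{eq:v} is within $H^2\bl_{i,h}$ of the second moment of the label. The squared clip is within $2H^2\bl_{i,h}$ of its squared mean. Therefore
\begin{equation}\label{eq:var}
\Var_hW_{h+1}^i(x_{i,h})\le v_{i,h}\le\Var_hW_{h+1}^i(x_{i,h})+6H^2\bl_{i,h}.
\end{equation}
So every indicator in the global sequence $(\zeta_i)$ equals $1$, and (E1) bounds the first term of \eqref{eq:decomp} by $7\sqrt d\,\iota$.

Fix $k$ and take $w=\int W_{h+1}^k\,d\mu_h$. Then $c_i=P_h(W_{h+1}^i-W_{h+1}^k)(x_i)$. By Property~\ref{prop}(2) and Lemma~\ref{lem:gap}, $\sum_{i<k}|c_i|\le Y/\xi$. For $i<k$ we have $\|x_i\|_{\Sigma_k^{-1}}/\sigma_i^2\le g_i/\sigma_i^2\le1/\Gg$. The second term of \eqref{eq:decomp} is therefore at most $Y/(\xi\Gg)\le\sqrt d$. The third is at most $\sqrt d\,H/\Gg\le\sqrt d$. The total is at most $\beta$. \qed

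\section{Regret Analysis}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

We work on $\Ev$, where Hvt-Q and its idealized version agree. The memory and time bounds follow from Lemma~\ref{lem:lag} and the count in Section~\ref{sec:alg}.

\parag{Optimism.}
By Lemma~\ref{lem:est}, for all $x\in\Phi$ and all widths $\bb'$ with $\bb^k_h\le\bb'\le2\bb^k_h$,
\begin{equation}\label{eq:sandwich}
\Ql_h^k(x;\bb')\le(r_h+P_hL_{h+1}^k)(x),\qquad
0\le\Qu_h^k(x;\bb')-(r_h+P_hU_{h+1}^k)(x)\le e_h^k(x),
\end{equation}
where $e^k_h=3\br+3\min\{H\bl,\ \bg+\xi\bl\}$ is formed from the widths $\bb_h^k$.

We claim that $L_h^k\le V_h^*\le U_h^k$ for all $h\ge2$ and all $k$. This holds for $k=1$. If it holds for $k$, then \eqref{eq:sandwich} gives $\Ql_h^k\le Q_h^*\le\Qu_h^k$ for all such $\bb'$. By \eqref{eq:cand}, for $2\le h\le H$,
\begin{equation}\label{eq:opt}
L_h^{k,+}(s)\le V_h^*(s)\le U_h^{k,+}(s)\le\max_a\Qu_h^k(\phi(s,a);2\bb_h^k).
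\end{equation}
The targets of episode $k+1$ are either the targets or the candidates of episode $k$, so the claim follows by induction.

\parag{Reduction to the bonuses.}
Define
\[
Z_h=\sum_kP_h\big(U_{h+1}^k-V_{h+1}^{\pi_k}\big)(x_{k,h}),\qquad E_h=\sum_ke_h^k(x_{k,h}).
\]
Then $Z_H=0$. By \eqref{eq:sandwich} and the Bellman equation of $\pi_k$,
\begin{equation}\label{eq:step}
\sum_k\Big[\Qu_h^k(x_{k,h};2\bb_h^k)-V_h^{\pi_k}(s_{k,h})\Big]\le Z_h+E_h .
\end{equation}
For $h=1$, optimism and the greedy choice give $\Reg_K\le Z_1+E_1$.

Let $h<H$. By \eqref{eq:opt}, Lemma~\ref{lem:lag} applies with $j=1$. Since $V^{\pi_k}\le V^*$, it gives
\[
\sum_kP_h(U_{h+1}^k-U_{h+1}^{k,+})(x_{k,h})\le\frac{Z_h}{2H}+7d\iota H^2 .
\]
Combining this with (E4), \eqref{eq:opt} and \eqref{eq:step},
\[
Z_h\le\Big(1+\frac1H\Big)\Big[\sum_kP_h\big(U_{h+1}^{k,+}-V_{h+1}^{\pi_k}\big)(x_{k,h})+7d\iota H^2\Big]
\le\Big(1+\frac1H\Big)^2\big[Z_{h+1}+E_{h+1}+9d\iota H^2\big].
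\]
Unrolling the recursion and using $(1+1/H)^{2H}\le8$, we obtain
\begin{equation}\label{eq:reg}
\Reg_K\le8\sum_{h=1}^H\big(E_h+9d\iota H^2\big).
\end{equation}

\parag{Sum of the bonuses.}
Fix $h$. Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:sumr}
\sum_k\br_{k,h}\le\beta\big(\sqrt{2d\iota K\vr}+6d\iota\big)\lesssim d^{3/2}\tau\le d^{3/2}+\nu d^{\frac{1+3\eps}{2(1+\eps)}}K^{\frac1{1+\eps}},
\end{equation}
and \eqref{eq:sq} gives
\begin{equation}\label{eq:suml}
\sum_k\bl_{k,h}\le\beta\sqrt{2d\iota JK}\lesssim d\sqrt{dHK}.
\end{equation}

Suppose first that $\vr>H^2J$. Then $H\sum_k\bl_{k,h}\le\beta\sqrt{2d\iota K\vr}$. The first term of the minimum in $e_h^k$ gives $E_h\lesssim d^{3/2}\tau$, and the theorem follows from \eqref{eq:reg} and \eqref{eq:sumr}.

Suppose now that $\vr\le H^2J$, so that $d^3H^5\le Y\lesssim d^3H^5$. By optimism and Property~\ref{prop}(2), we have $0\le W_{h+1}^k-V_{h+1}^*\le G_{h+1}^k+\xi$. Hence
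\[
\Var_hW_{h+1}^k\le2\Var_hV_{h+1}^*+4P_h\big((G_{h+1}^k)^2\big)+4\xi^2 .
\]
Put $\mathcal V_{K,h}=\sum_k\Var_hV_{h+1}^*(x_{k,h})$. By \eqref{eq:var}, Lemma~\ref{lem:gap} and \eqref{eq:suml},
\[
\sum_kv_{k,h}\lesssim\mathcal V_{K,h}+Y+K\xi^2+dH^2\sqrt{dHK}.
\]
Lemma~\ref{lem:pot} for the global regression and \eqref{eq:suml} then give
\[
\sum_k\big(\bg_{k,h}+\xi\bl_{k,h}\big)\lesssim d\sqrt{\mathcal V_{K,h}}+d\sqrt Y+d\xi\sqrt K+d^{3/2}H(dHK)^{1/4}+d^{3/2}H+\frac{dY}\xi+d\xi\sqrt{dHK}.
\]
With $\xi=\sqrt Y(dHK)^{-1/4}$, each term after the first is at most $d\sqrt Y(dHK)^{1/4}\lesssim d^{11/4}H^{11/4}K^{1/4}$. Insert this and \eqref{eq:sumr} into \eqref{eq:reg}, and use $\sum_h\sqrt{\mathcal V_{K,h}}\le\sqrt{H\mathcal V_K}$. The remaining terms $d^{3/2}H$ and $dH^3$ are at most $d^{11/4}H^{15/4}K^{1/4}$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

By (E6), $d\sqrt{H\mathcal V_K}\lesssim d\sqrt{H^3K}+dH^2$. The term $d^{11/4}H^{15/4}K^{1/4}$ is the geometric mean of $d\sqrt{H^3K}$ and $d^{9/2}H^6$, so it is at most their sum. This proves the first claim. If $\eps=1$ and $\nu\le\sqrt H$, the reward term is $\nu Hd\sqrt K\le d\sqrt{H^3K}$. If $K\ge d^7H^9$, then $d^{9/2}H^6\le d\sqrt{H^3K}$. \qed

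\section{Technical Lemmas}\label{app:tech}

\subsection{Potential Lemma}

\begin{lemma}\label{lem:pot}
Run \eqref{eq:rls} on at most $K$ inputs with $0<\|x_i\|_2\le1$. Let $g_i=\|x_i\|_{\Sigma_i^{-1}}$ and $\omega_i=g_i/\sigma_i$. Then $\omega_i\le1$, and
\[
\sum_i\omega_i^2\le2d\iota,\qquad\sum_ig_i\le\Big(2d\iota\sum_iv_i\Big)^{1/2}+2d\iota\Gamma,\qquad\sum_ig_i^2\le2d\iota\max\big\{\Gamma^2,\max_iv_i\big\}.
\]
\end{lemma}

\begin{proof}
Since $\Sigma_i\succeq\Gamma^{-2}I$, we have $g_i\le\Gamma$, and so $\omega_i^2\le g_i/\Gamma\le1$. Let $\kappa_i$ be the largest eigenvalue of $\Sigma_i$. Then $\sigma_i^2\ge\Gamma\|x_i\|_2/\sqrt{\kappa_i}$, which gives $\kappa_{i+1}\le\kappa_i+\sqrt{\kappa_i}/\Gamma$. By induction, $\kappa_i\le i^2/\Gamma^2$. Because $\det\Sigma_{i+1}=(1+\omega_i^2)\det\Sigma_i$,
\[
\sum_i\omega_i^2\le2\sum_i\log(1+\omega_i^2)\le4d\log(1+K)\le2d\iota .
\]
If $\sigma_i^2=v_i$, then $g_i=\omega_i\sqrt{v_i}$. Otherwise $g_i=\Gamma\omega_i^2$. The second bound follows by the Cauchy--Schwarz inequality. The third follows from $g_i^2=\omega_i^2\sigma_i^2$ and $\sigma_i^2\le\max\{v_i,\Gamma^2\}$.
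\end{proof}

\subsection{Concentrations}

Let $(\mathcal G_i)$ be a filtration and $\E_i=\E[\,\cdot\mid\mathcal G_i]$. The variables $X_i$ and $\zeta_i$ below are $\mathcal G_{i+1}$-measurable.

\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_K\in[0,B]$ and $\gamma\in(0,1]$. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\sum_iX_i\le2\sum_i\E_iX_i+B\iota,\qquad\qquad\sum_i\E_iX_i\le(1+\gamma)\sum_iX_i+\frac{2B\iota}\gamma .
\]
\end{lemma}

\begin{proof}
By convexity, $\E_ie^{tX_i/B}\le\exp((e^t-1)\E_iX_i/B)$ for every real $t$. Markov's inequality then gives $t\sum_iX_i\le(e^t-1)\sum_i\E_iX_i+B\iota$ with probability at least $1-e^{-\iota}$. Take $t=1$ for the first bound. For the second, take $t=-\gamma$ and use $1-e^{-\gamma}\ge\gamma/(1+\gamma)$.
\end{proof}

The next lemma follows the argument of \citet{dani08} and \citet{zhou22}. We include the proof to fix the constants.

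\begin{lemma}[Self-normalized Bernstein bound]\label{lem:bern}
In the setting of Lemma~\ref{lem:pot}, let $x_i$ and $v_i$ be $\mathcal G_i$-measurable. Suppose that $\E_i\zeta_i=0$, $\E_i\zeta_i^2\le1$ and $|\zeta_i|\omega_i\le1$. Then, with probability at least $1-2e^{-\iota}$, the vector $u_k=\sum_{i<k}x_i\zeta_i/\sigma_i$ satisfies $\|u_k\|_{\Sigma_k^{-1}}\le7\sqrt d\,\iota$ for all $k$.
\end{lemma}

\begin{proof}
Let $b=7\sqrt d\,\iota$, $\Psi_k=\|u_k\|^2_{\Sigma_k^{-1}}$ and $q_k=x_k^\top\Sigma_{k+1}^{-1}u_k/\sigma_k$. Since $\Sigma_{k+1}\succeq\Sigma_k$,
\[
\Psi_{k+1}\le\Psi_k+2q_k\zeta_k+\omega_k^2\zeta_k^2,\qquad|q_k|\le\omega_k\sqrt{\Psi_k}.
\]
By Lemmas~\ref{lem:pot} and \ref{lem:mult}, $\sum_k\omega_k^2\zeta_k^2\le5d\iota$ with probability at least $1-e^{-\iota}$.

The martingale differences $X_k=q_k\zeta_k\mathbf 1\{\Psi_k\le b^2\}$ satisfy $|X_k|\le b$ and $\sum_k\E_kX_k^2\le2b^2d\iota$. Put $t=1/(b\sqrt d)$. Because $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\big(\sum_{k\le n}(tX_k-t^2\E_kX_k^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,
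\[
\sum_{k\le n}X_k\le2tb^2d\iota+\frac\iota t=3b\sqrt d\,\iota\qquad\text{for all }n .
\]
On both events, if $\Psi_k\le b^2$ for all $k\le n$, then $\Psi_{n+1}\le6b\sqrt d\,\iota+5d\iota\le b^2$. Since $\Psi_1=0$, the lemma follows by induction.
\end{proof}

\end{document}
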